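# Limits of Long-Run Prediction for Binary-Valued Observation Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how well the long-run behavior of a network with binary-valued observations can be predicted from data. The network has $n$ agents, absolute row sums and thresholds bounded by one, and Gaussian disturbances with a fixed, known standard deviation $\sigma$. Its parameters can be estimated from polynomially many observations. We show that, in the worst case, the same is true of an agent's stationary activity if and only if $\sigma\ge1/\sqrt{2\pi}$. For smaller $\sigma$, the minimax absolute error converges to $m/2$, where $m$ is the positive root of $m=2\Phi(m/(2\sigma))-1$, for all sample sizes from a polynomial up to an exponential in $n$. The error vanishes beyond $n^64^n$ observations, and the base $4$ is optimal as $\sigma\to0$. For nonnegative weights, the same error floor lasts up to a stretched exponential sample size. The lower bounds come from pairs of networks that differ in a single threshold.

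## I. INTRODUCTION

A main reason to estimate a social or biological network is to predict how its members will behave. Such predictions require both accurate parameters and a behavior that is stable under small parameter errors. This paper concerns the second requirement.

Xing, He, Fang and Johansson [1] study a network in which each agent compares a noisy weighted sum of binary outputs with a threshold. They show that the outputs have a unique stationary distribution, and they give a strongly consistent recursive estimator of the weights and thresholds. Their extended paper [2] obtains almost sure rates arbitrarily close to $T^{-1/2}$ from $T$ observations of a fixed network. The stationary distribution is smooth in the parameters, so these results carry over to every stationary average. They do not say how the required sample size grows with the network.

Slow mixing alone does not prevent prediction. Ising models can be learned from trajectories without a mixing assumption [3], and approximately from metastable samples [4]. Their stationary log-probabilities are Lipschitz in the parameters, with a constant polynomial in $n$. For a general chain on $2^n$ states, the corresponding perturbation bound is of order $2^n$ [5]. Owen and Horowitz [6] attain this order with $n$ binary sites, in the work closest to ours. Their mechanism uses freely chosen transition rates in a limit of widely separated time scales. That freedom is absent here: every agent is a threshold unit, and it takes each output with probability bounded below, at every step and uniformly in $n$.

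We show that exponential sensitivity survives these restrictions, and we determine its statistical cost. The contributions, for bounded row sums and thresholds and a fixed noise level $\sigma$, are the following.

1. For every $\sigma<1/\sqrt{2\pi}$, we construct networks in which a change of $2^{-\gamma n}$ in one threshold changes a stationary probability by a constant. The exponent $\gamma$ approaches its largest possible value, $1$, as $\sigma\to0$.
2. We find the exact limit of the minimax prediction error over an exponentially long range of sample sizes. A projected form of the algorithm of [1] leads to an estimator that attains it.
3. We obtain the same limit for nonnegative weights, up to sample sizes exponential in $n^{1/5}$.

The construction borrows from reliable computation. Restoring a signal by redundancy goes back to von Neumann [7], and coded memories with constant redundancy to Taylor [8]; see [9] for an expander version and [10] for coded computation with polylogarithmic overhead. We use the expander codes of [11], [12], placed on Cayley graphs as in [13], and the classical realization of automata by threshold units [14]. Testing a coin with a counter follows Hellman and Cover [15]. Our task is to make an autonomous noisy network operate a counter with almost one bit per agent, and to make the result dominate its stationary distribution.

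Sections II and III give the notation and the problem. Section IV presents the sensitive networks, Section V the estimators and the minimax error, and Section VI concludes. Proofs are in the Appendix.

## II. NOTATIONS

The $i$-th row of $A$ is $A_i$, and $|A_i|\mathbf 1=\sum_j|a_{ij}|$. The Euclidean norm is $\|\cdot\|$, the standard normal distribution function is $\Phi$, and the binary field is $\mathbb F_2$. The $\ell$-fold iterate of a function $f$ is $f^\ell$. We write $a_n\ll b_n$ if $a_n/b_n\to0$. The letter $C$ denotes constants that may change from line to line and do not depend on $n$ or on time.

## III. PROBLEM FORMULATION

The model of [1] is
$$
Y_t=AS_{t-1}+D_t,\qquad S_{t,i}=\mathbb I_{[Y_{t,i}>c_i]},\qquad 1\le i\le n. \tag{1}
$$
The parameter is $\theta=(A,\mathbf c)$, and the data are $S_0,\dots,S_T$ with $S_0$ fixed.

**Assumption 1.** The $D_{t,i}$ are independent $N(0,\sigma^2)$ variables, where $\sigma>0$ is known and does not depend on $n$. Moreover, $|A_i|\mathbf 1\le1$ and $|c_i|\le1$ for all $i$.

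Let $\Theta_n$ be this parameter set, and let $\Theta_n^+$ be its subset with nonnegative weights. Dividing by $\sigma$ gives the unit-variance form of [1]. Dividing each nonzero row by its absolute sum gives the absolutely row stochastic form of [1], with noise levels at least $\sigma$.

All transition probabilities are positive, so there is a unique stationary distribution $\pi_\theta$. Our target is the long-run fraction of time during which agent 1 is active,
$$
\mu(\theta)=\pi_\theta\{\mathbf s:s_1=1\}.
$$
Its minimax error is
$$
R_n(T)=\inf_{\hat\mu}\ \sup_{\theta\in\Theta_n}E_\theta\big|\hat\mu(S_0,\dots,S_T)-\mu(\theta)\big|,
$$
and $R_n^+(T)$ is defined likewise with $\Theta_n^+$. By continuity, neither changes if zero rows are excluded, as they are in [1].

The answer is expressed through
$$
f(z)=2\Phi\Big(\frac z{2\sigma}\Big)-1,\qquad \sigma_c=\frac1{\sqrt{2\pi}}.
$$
The function $f$ is odd, increasing, and strictly concave on $[0,\infty)$, with $f'(0)=\sigma_c/\sigma$. Let $m$ be its largest fixed point. Then $f^\ell(z)\to m$ for every $z>0$, and $m>0$ exactly when $\sigma<\sigma_c$.

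## IV. THE MODEL AND ITS SENSITIVITY

### A. SENSITIVE NETWORKS

**Theorem 1.** Suppose that Assumption 1 holds with $\sigma<\sigma_c$. There is $\gamma>0$ such that, for all large $n$, some $\theta^+,\theta^-\in\Theta_n$ differ only in one threshold, by at most $2^{-\gamma n}$, and
$$
\mu(\theta^\pm)\to\frac{1\pm m}{2}\qquad(n\to\infty). \tag{2}
$$
Any prescribed $\gamma\in(0,1)$ can be used if $\sigma$ is sufficiently small.

These networks use antagonistic weights. A weaker form of the phenomenon occurs without them.

**Theorem 2.** Suppose that Assumption 1 holds with $\sigma<\sigma_c$. There is $\gamma'>0$ such that, for all large $n$, some $\theta^+,\theta^-\in\Theta_n^+$ differ only in one threshold, by at most $\exp(-\gamma'n^{1/5})$, and satisfy (2).

### B. THE CONSTRUCTION

We design a circuit first and then realize it in model (1).

A *circuit* consists of *coins* and *gates*, with values $x_v(t)$. A coin with parameter $p$ takes a Bernoulli$(p)$ value at each time $t\ge1$. Each gate $v$ has a *form* $h_v$, which is an affine function of the values. The *norm* of a form is the sum of the absolute values of its coefficients, including the constant. The norm of the circuit is the largest norm of its forms.

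Let $b\ge1$ and $0<\eta<1/4$. A gate *carries* a bit if its value is within $\eta$ of that bit. A *$(b,\eta)$-execution* is a random process of values, with a fault event for each gate and each $t\ge1$, such that:

- The coin values and fault events at times $t\ge1$ are mutually independent, and each fault has probability at most $\eta$.
- All values lie in $[-b,b]$.
- A gate $v$ that is not faulty at time $t$ has its value in $[-\eta,1+\eta]$. It carries $1$ if $h_v(x(t-1))\ge1/4$, and it carries $0$ if $h_v(x(t-1))\le-1/4$.

A *block* is a set of gates with the same form. The same letter denotes a block and its average value.

**Lemma 1.** Let $\sigma<\sigma_c$. Consider circuits of norm at most $W$ whose coin parameters lie in $[\Phi(-1/\sigma),\Phi(1/\sigma)]$.

(i) A network satisfying Assumption 1 produces a $(1/m,\eta)$-execution from every initial state, using one agent per coin and at most $C(\sigma,W,\eta)$ agents per gate. If $\sigma\le\sigma_0(W,\eta)$, one agent per gate gives a $(1,\eta)$-execution. A coin parameter $p$ enters only through one threshold, equal to $-\sigma\Phi^{-1}(p)$. If all forms are nondecreasing, the weights are nonnegative.

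(ii) Take a sequence of these networks indexed by $n$, with blocks $O$ and deterministic times $t^*$. Suppose that $O(t^*)\ge3/4$ with probability $1-o(1)$, uniformly in the initial state. Then appending $o(n)$ agents with nonnegative weights, among them agent 1, gives $\mu\to(1+m)/2$. If instead $O(t^*)\le1/4$, the same agents give $\mu\to(1-m)/2$.

Storing each bit of an exponentially long-lived counter in its own block would take quadratically many gates. We therefore use a code. Its symmetry will let a fixed automaton enumerate many independent codewords. For $k\ge2$, let $G$ be the kernel of $SL_2(\mathbb Z/3^k)\to SL_2(\mathbb Z/3)$, so that $|G|=27^{k-1}$.

**Lemma 2.** For every $\varepsilon\in(0,1)$ there are integers $d\ge d_0\ge(1-\varepsilon)d$ and $\alpha>0$ with the following property. For every $k$ there is a linear code $\mathcal C\subset\mathbb F_2^N$, $N=d|G|$, invariant under an action of $G$ by coordinate permutations, such that:

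(a) There are $\mathbf g_1,\dots,\mathbf g_{d_0}\in\mathcal C$ whose $d_0|G|$ translates $h\mathbf g_i$, $h\in G$, are linearly independent.

(b) There is a map $\mathrm{Dec}:\mathbb F_2^N\to\mathbb F_2^N$ in which each output uses at most $d^2$ inputs and each input is used by at most $d^2$ outputs. For every set $\mathcal E$ of at most $\alpha N$ coordinates there is a set $\mathcal E'$ with $|\mathcal E'|\le|\mathcal E|/4$ such that, whenever $\mathbf y$ agrees with a codeword outside $\mathcal E$, $\mathrm{Dec}(\mathbf y)$ agrees with that codeword outside $\mathcal E'$.

(c) Every nonzero codeword has weight greater than $\alpha N$.

The next lemma is the main step. The circuit stores a $K$-bit integer, moves it up or down according to a slightly biased coin, and records the end at which it leaves its range.

**Lemma 3.** Fix $\varepsilon\in(0,1)$, an integer $M\ge6$ and $p\in(0,1/16]$. With the notation of Lemma 2, put
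$$
K=(M-5)d_0|G|,\qquad H=\Big\lceil\frac{20K}{\log_2(1/p)}\Big\rceil,\qquad \beta=K^22^{-K},\qquad t^*=2^{22K}.
$$
For large $k$ there is a circuit with at most $(M+J)N$ gates, where the integer $J$ depends only on $\varepsilon$. Its norm is bounded in $k$. It has a fair coin $\xi$, $H$ coins with parameter $p$, a further coin $\zeta$, and a block $O$.

For each $b\ge1$ there is $\eta>0$, independent of $k$, for which the following holds. If $\zeta$ has parameter $1/2+\beta$, then $O(t^*)\ge3/4$ with probability $1-o(1)$ as $k\to\infty$, uniformly over all $(b,\eta)$-executions. If $\zeta$ has parameter $1/2-\beta$, the same is true of $O(t^*)\le1/4$.

## V. THE PREDICTION ALGORITHM AND THE MINIMAX ERROR

### A. THE ESTIMATORS

Write $\theta^{(i)}=(A_i\ c_i)^T$, $\varphi_t=(S_t^T\ {-1})^T$ and $g(y|z)=\Phi(z/\sigma)^y(1-\Phi(z/\sigma))^{1-y}$. We use the recursion of [1], with Euclidean projection $\Pi$ onto the convex set of admissible rows:
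$$
\theta^{(i)}_{t+1}=\Pi\Big(\theta^{(i)}_t+a_t\nabla_{\theta^{(i)}}\log g\big(S_{t+1,i}\,\big|\,\varphi_t^T\theta^{(i)}_t\big)\Big),\qquad a_t=\frac{an}{t+2}, \tag{3}
$$
started at any $\theta_0\in\Theta_n$. One predictor is $\mu(\theta_T)$. The other is $\mu_\ell(\theta_T)$, where $\mu_\ell$ is the midpoint of the $\ell$-step forecasts:
$$
\mu_\ell(\theta)=\frac12\Big(\max_{\mathbf s}P_\theta\{S_{\ell,1}=1|S_0=\mathbf s\}+\min_{\mathbf s}P_\theta\{S_{\ell,1}=1|S_0=\mathbf s\}\Big).
$$
We make no claim about the cost of computing these two functions.

**Theorem 3.** Suppose that Assumption 1 holds. There are $a$ and $C$, depending only on $\sigma$, such that for all $\theta\in\Theta_n$ and $T,\ell\ge1$,
$$
E\|\theta_T^{(i)}-\theta^{(i)}\|^2\le\frac{Cn^3}{T}, \tag{4}
$$
$$
E|\mu(\theta_T)-\mu(\theta)|\le\frac{Cn^32^n}{\sqrt T},\qquad 
E|\mu_\ell(\theta_T)-\mu(\theta)|\le\frac{f^\ell(1)}2+\frac{C\ell n^3}{\sqrt T}. \tag{5}
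$$

### B. THE MINIMAX ERROR

**Theorem 4.** Suppose that Assumption 1 holds, and let $T_n\gg n^6$. Let $\gamma,\gamma'$ be as in Theorems 1 and 2.

(a) If $\sigma\ge\sigma_c$, then $R_n(T_n)\to0$.

(b) If $\sigma<\sigma_c$ and $T_n\ll4^{\gamma n}$, then $R_n(T_n)\to m/2$. In particular, for each $\kappa\in(1,4)$ this holds for $T_n\le\kappa^n$ when $\sigma$ is sufficiently small.

(c) If $T_n\gg n^64^n$, then $R_n(T_n)\to0$ for every $\sigma$.

(d) If $\sigma<\sigma_c$ and $T_n\ll\exp(2\gamma'n^{1/5})$, then $R_n^+(T_n)\to m/2$.

For example, $\sigma=0.2$ gives $m/2\approx0.49$, while the constant guess $1/2$ has error at most $0.5$. Exponentially many observations then determine every parameter to exponential accuracy, yet barely improve the worst-case prediction.

**Remark 1.** The lower bounds in (b) and (d) need only one unknown threshold. They remain valid if the experimenter can reset the state, add known inputs, and observe $Y_t-\mathbf c$ without quantization. Allowing the design of inputs and quantizers, which [1] excludes, would therefore not remove them.

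## VI. CONCLUSION

For the model of [1] with bounded row sums and thresholds, polynomially many observations suffice to estimate the parameters at every fixed noise level. They suffice for worst-case long-run prediction exactly when $\sigma\ge1/\sqrt{2\pi}$. Below this level, the minimax error stays near $m/2$ for exponentially long. The exact exponent at a fixed $\sigma$ remains open, as does the true length of this range for nonnegative weights.

## APPENDIX

***Proof of Lemma 1:***

An *amplifier* has $L$ layers of $B$ agents. All agents in the first layer have $A_iS-c_i=z/2$, where the input $z$ is an affine function of the state. Each later agent has weights $1/B$ on the preceding layer and threshold $1/2$. Let $(1+z_l)/2$ be the average output of layer $l$, taken $l$ steps after the input is read, and put $z_0=z$.

Declare a fault if, in some layer at its step, the empirical distribution function of the disturbances differs somewhere from $\Phi(\cdot/\sigma)$ by more than $B^{-1/3}$. The Dvoretzky–Kiefer–Wolfowitz inequality [16] bounds the probability of a deviation above $u$ by $2e^{-2Bu^2}$. So a fault has probability at most $2L\exp(-2B^{1/3})$. Without a fault, $|z_{l+1}-f(z_l)|\le2B^{-1/3}$ for every input, and hence
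$$
|z_L-f^L(z)|\le2Lf'(0)^LB^{-1/3}. \tag{6}
$$
As $L\to\infty$, we have $\sup|f^L|\to m$, and $f^L(z)\to m\,\mathrm{sign}(z)$ uniformly outside any neighborhood of $0$.

(i) A coin is an agent with a zero row and the stated threshold. Represent gate $v$ by an amplifier with input $z=mh_v/W$ and value $x_v=(1+z_L/m)/2$. Circuit time $t$ is network time $Lt$. Each value lies in $[-1/m,1/m]$ and has norm at most $2/m$ as an affine function of the state, so Assumption 1 holds. By (6), choosing first $L$ and then $B$ large gives the required behavior of nonfaulty gates and the required fault probability. Distinct faults and coin values depend on disjoint sets of disturbances. Nondecreasing forms give nonnegative weights.

For small $\sigma$, use a single agent with $A_iS-c_i=h_v/W$, and declare a fault when $|D_{t,i}|\ge1/(4W)$.

(ii) Append an amplifier with $L=\lceil\log\log n\rceil$, $B=\lceil\sqrt n\,\rceil$ and input $z=m(O-1/2)/2$. Place agent 1 in its last layer. Start the network from its stationary distribution and follow the input read at circuit time $t^*$. By (6), $z_L\to\pm m$ in probability. The agents of the last layer have identical rows and thresholds, so $\mu=(1+Ez_L)/2$. ∎

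***Proof of Lemma 2:***

We use the following consequence of Selberg's theorem [17, Ch. 4]. The kernel of $SL_2(\mathbb Z)\to SL_2(\mathbb Z/3)$ is finitely generated and maps onto each $G$. For a fixed finite symmetric generating set, the resulting Cayley graphs have a spectral gap bounded below uniformly in $k$.

Add copies of the identity to make the random walk lazy, and take all words of a fixed large length. For any $\lambda>0$, this gives a symmetric multiset $\Sigma$ whose Cayley graphs have all nontrivial normalized eigenvalues in $[0,\lambda]$. Its size $d$ is independent of $k$ and can be taken arbitrarily large.

By the Gilbert–Varshamov bound, there is $r=r(\varepsilon)>0$ such that, for all large $d$, some linear code $\mathcal C_0\subset\mathbb F_2^d$ has codimension at most $\varepsilon d/2$ and distance greater than $2rd$. Choose $\lambda^2\le r^3/16$ and $\alpha=r^2/2$.

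Form a bipartite multigraph on two copies of $G$, in which edge $(h,s)\in G\times\Sigma$ joins $h$ to $hs$. The edges at each vertex are indexed by $\Sigma$. Let $\mathcal C$ consist of the edge labelings that belong to $\mathcal C_0$ at every vertex. It is invariant under left multiplication by $G$.

(a) The parity checks present $\mathcal C$ as the kernel of a module map $\mathbb F_2[G]^d\to\mathbb F_2[G]^{d'}$, where $d'=2\,\mathrm{codim}\,\mathcal C_0\le\varepsilon d$. Since $|G|$ is odd, these modules are semisimple by Maschke's theorem. Comparing multiplicities of simple modules shows that the kernel contains a free module of rank $d_0=d-d'$. Take the $\mathbf g_i$ to be its free generators.

(b) Let Dec decode to a nearest word of $\mathcal C_0$ at all left vertices, and then at all right vertices. This has the stated locality. Let $\mathcal U$ be the set of left vertices with more than $rd$ edges in $\mathcal E$, so that $|\mathcal U|\le|\mathcal E|/(rd)\le r|G|/2$. Let $\mathcal V$ be the set of right vertices with more than $rd$ edges to $\mathcal U$. After the first stage, only edges at $\mathcal U$ can be wrong. After the second, only the set $\mathcal E'$ of edges at $\mathcal V$ can be wrong. The expander mixing lemma gives
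$$
rd|\mathcal V|\le\frac{d|\mathcal U||\mathcal V|}{|G|}+\lambda d\sqrt{|\mathcal U||\mathcal V|}.
$$
Thus $|\mathcal V|\le4\lambda^2|\mathcal U|/r^2$ and $|\mathcal E'|=d|\mathcal V|\le4\lambda^2|\mathcal E|/r^3\le|\mathcal E|/4$.

(c) Dec fixes codewords. If a codeword has support $\mathcal E$ with $|\mathcal E|\le\alpha N$, then comparing it with the zero word in (b) gives $|\mathcal E|\le|\mathcal E|/4$. ∎

***Proof of Lemma 3:***

*Step 1: An ideal machine.* The machine has $M$ registers arranged in a cycle, and a finite automaton that does not depend on $k$. At step $t=0,1,\dots$ it rewrites register $t\bmod M$. Let $\mathbf y$ be the content of this register and $\mathbf y'$ that of the next. The current state of the automaton selects one of the instructions
$$
\mathbf 0,\quad\mathbf y,\quad\mathbf y+\mathbf y',\quad\mathbf y+\mathbf g_i\ (i\le d_0),\quad u_j\mathbf y\ (j=1,2,3),
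$$
where
$$
u_1=\begin{pmatrix}1&0\\3&1\end{pmatrix},\quad u_2=\begin{pmatrix}4&0\\0&4^{-1}\end{pmatrix},\quad u_3=\begin{pmatrix}1&3\\0&1\end{pmatrix}.
$$
Each state either has one outgoing edge or branches on one signal. The signals are $\xi$, $\zeta$, and a bit $Z$ indicating whether the word $\mathbf y$ of the preceding step was nonzero. The start state has no incoming edge, and there are two absorbing halting states $q^+,q^-$. The first $M$ instructions are $\mathbf 0$, and $Z$ is not read before step $M+1$. The initial contents are therefore irrelevant, and every written word is a codeword.

Any register can be added to any other in a bounded number of steps. Indeed, performing the pair of operations $\mathsf x\leftarrow\mathsf x+\mathsf x'$, $\mathsf x'\leftarrow\mathsf x'+\mathsf x''$ twice adds $\mathsf x''$ to $\mathsf x$ and restores $\mathsf x'$. Induction along the cycle gives the claim. Copying a register, and comparing it with another register or with $\mathbf g_i$, then also take a bounded number of steps.

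Each $u_j$ has order $3^{k-1}$. By the lower–diagonal–upper factorization, each element of $G$ is uniquely $u_1^{e_1}u_2^{e_2}u_3^{e_3}$ with $0\le e_j<3^{k-1}$. For each $i$, run three nested loops on registers $\mathsf a_3,\mathsf a_2,\mathsf a_1$, initialized to $\mathbf g_i,\mathsf a_3,\mathsf a_2$ respectively. Loop $j$ applies $u_j$ to $\mathsf a_j$ until it returns to its initial value. By Lemma 2(a), $\mathsf a_1$ runs once through $\nu=d_0|G|$ independent words $\mathbf v_0,\dots,\mathbf v_{\nu-1}$. We call this a *scan*. It takes $O(\nu)$ steps.

Encode a digit $z=\sum_{j<\nu}z_j2^j$ as $\sum_jz_j\mathbf v_j$. To replace a stored digit by its successor or predecessor modulo $2^\nu$, repeat the following trial with two more registers $\mathsf w,\mathsf w'$.

1. Clear $\mathsf w$ and $\mathsf w'$.
2. Perform a scan. At $\mathbf v_j$, draw a bit $z_j$ from $\xi$. Compute the $j$-th bit $z_j'$ of $z\pm1$, keeping the carry or borrow in the automaton. Add $z_j\mathbf v_j$ to $\mathsf w$ and $z'_j\mathbf v_j$ to $\mathsf w'$.
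3. If $\mathsf w$ equals the stored word, overwrite that word by $\mathsf w'$, return the final carry or borrow, and stop.

Each trial succeeds with probability $2^{-\nu}$, and a successful trial is always correct.

The remaining $M-5$ registers thus form a $K$-bit counter. Initialize it to $2^{K-1}$ by copying each word of one scan into the top digit. Then repeatedly read $\zeta$, and add $1$ if $\zeta=1$ or subtract $1$ otherwise. Halt in $q^+$ on overflow and in $q^-$ on underflow.

From now on let $\zeta$ have parameter $1/2+\beta$. The other case is the same with the signs exchanged. By the gambler's ruin bound,
$$
P\{\text{halt in }q^-\}\le\Big(\frac{1-2\beta}{1+2\beta}\Big)^{2^{K-1}}\le e^{-2K^2}. \tag{7}
$$
The expected number of moves is at most $(2^{K-1}+1)/(2\beta)\le4^K$. Given the past, each move takes $O(K2^K)$ expected steps. By Markov's inequality, the machine halts within $2^{4K}$ steps with probability $1-o(1)$.

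*Step 2: The circuit.* There are layers $X^1,\dots,X^{M-1}$ of $N$ gates each, some AND gates described below, and a bounded number $n_b$ of blocks of size $\lceil N/n_b\rceil$.

The *control blocks* are one block for the start state and one for each edge of the automaton. For a state $q$, let $[q]$ be the sum of the blocks of its incoming edges, or the start block if $q$ is the start state. The label $\lambda$ of an edge is $1$, a signal, or one minus a signal. Let $\omega$ be the average of the $H$ coins with parameter $p$, and let $\bar X^{M-1}$ be the average of the last layer.

| Block | Role | Form |
|---|---|---|
| $F_j$, $j=1,2,3$ | compare $\omega$ with a level | $6\omega-j-5/2$ |
| start block | restart | $F_2-1/2$ |
| edge out of $q$ with label $\lambda$ | transition | $[q]+\lambda-3/2-n_bF_2$ |
| $Z$ | zero test | $\alpha^{-1}\bar X^{M-1}-1/2$ |
| $U$ | permit writing | $2F_3+U-F_1-1/2$ |
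| $V^\pm$ | write the result | $[q^\pm]-1/2-n_b(1-U)$ |
| $O$ | hold the result | $O+V^+-V^--1/2$ |

Gate $e$ of $X^{j+1}$ has the form $X^j_e-1/2$, so words are shifted along the layers. For an instruction $o$ and a coordinate $e$, the bit $\mathrm{Dec}(o(\mathbf y,\mathbf y'))_e$ depends on at most $2d^2$ bits of $\mathbf y,\mathbf y'$. We read these from $X^{M-1}$ and $X^{M-2}$, respectively. For *every partial assignment* of these bits that forces the value $1$, include an AND gate with the form
$$
\sum_{q\text{ selecting }o}[q]-\frac12-\sum_\lambda(1-\lambda),
$$
where $\lambda$ ranges over the literals of the assignment. The form of $X^1_e$ is the sum of all AND gates for $e$, minus $1/2$.

A word computed from the layers at time $t$ reaches $X^1$ at time $t+2$ and $X^{M-1}$ at time $t+M$. This is the timing of the cycle of $M$ registers. The gate count holds with $J=(d+6)3^{2d^2}+1$, and the norm is bounded in $k$.

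*Step 3: The circuit follows the machine.* Choose $\delta>0$ small in terms of $b$ and the fixed constants of the circuit. Then choose $\eta\le\delta$ so small that
$$
2^{(M+J)N}\eta^{\delta N}\le2^{-23K},
$$
which is possible because $K\le MN$. By a union bound, with probability $1-o(1)$ there are at most $\delta N$ faults at each time in $[1,t^*]$. We work on this event.

Call a block *on* or *off* if all its nonfaulty gates carry $1$ or $0$, respectively. Every block average is within $\eta+(b+1)n_b\delta$ of $[0,1]$. It is equally close to $1$ if the block is on, and to $0$ if it is off. For small $\delta$ this gives the following rule.

**(R)** In a form involving blocks and coins, replace blocks that are on by $1$ and blocks that are off by $0$. If the result is at least $1/2$ for all values in $[0,1]$ of the other blocks, then the block with this form is on at the next step. If the result is always at most $-1/2$, the block is off.

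In particular, $F_j$ is on after $\omega\ge(j+3)/6$ and off after $\omega\le(j+2)/6$. If $\omega(t-2)\ge5/6$, then at time $t$ the start block is on and all edge blocks are off, whatever their earlier values. We say that a *run* starts at $t$. It is *in progress* at $t'\ge t$ if $\omega(s)\le2/3$ for $t-1\le s\le t'-2$.

Let $\rho=2(C_0+M)\delta$, where $C_0=C_0(d)$ is specified below. We claim that two statements hold while a run is in progress.

- Exactly one control block is on and the others are off. That block gives the state of the ideal machine started at $t$ with the same coins.
- Each word written by the run is carried correctly by all but $\rho N$ gates of the layer holding it.

We use induction on time. Consider a step with instruction $o$. If $o$ is the instruction $\mathbf 0$, it reads no data, and we put $\mathcal E=\emptyset$. Otherwise its inputs were written by the run. However their incorrect positions are filled with bits, $o(\mathbf y,\mathbf y')$ is then correct outside a fixed set $\mathcal E$ of size at most $2\rho N\le\alpha N$. By Lemma 2(b), the correctly carried bits force the correct decoded bit at all but $\rho N/2$ coordinates $e$.

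Discard also each $e$ for which $X^1_e$, one of its AND gates, or a layer gate read by these AND gates is faulty at the relevant time. By locality, this discards at most $C_0\delta N$ coordinates.

For any remaining $e$, the AND gates of the other instructions carry $0$. If the correct bit is $1$, the correctly carried inputs form one of the listed partial assignments, and its AND gate carries $1$. If the correct bit is $0$, every listed assignment for $o$ contradicts a correctly carried input, so all AND gates carry $0$. In both cases $X^1_e$ is correct.

Shifting adds at most $M\delta N$ errors. The total is at most $\rho N/2+(C_0+M)\delta N=\rho N$, which proves the second statement. When $X^{M-1}$ holds a word written by the run, $\bar X^{M-1}$ is within $\eta+(b+1)\rho$ of its relative weight. By Lemma 2(c), $Z$ is therefore correct whenever it is read. Rule (R) now gives the first statement.

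*Step 4: Incomplete restarts cannot corrupt $O$.* Consider the property

**(I)** $U$ is off, or a run is in progress.

If $\omega(t-1)\ge5/6$, a run starts at $t+1$. If $2/3<\omega(t-1)<5/6$, then $F_1$ is on and $F_3$ is off at $t$, so $U$ is off at $t+1$. If $\omega(t-1)\le2/3$, then $F_2$ and $F_3$ are off at $t$, and each alternative in (I) is preserved. Hence (I), once true, remains true.

The variables $\omega(t)$ are i.i.d. and independent of $\xi$ and $\zeta$. They satisfy
$$
P\{\omega=1\}=p^H\ge p\,2^{-20K},\qquad P\{\omega>1/2\}\le2^Hp^{H/2}\le p^{H/4}\le2^{-5K}.
$$
By these bounds, Step 1, and a union bound using (7), the following all hold with probability $1-o(1)$.

- The first time $t_0\ge1$ with $\omega(t_0)=1$ is at most $2^{21K}$.
- We have $\omega\le1/2$ during the next $2^{4K}+4$ steps.
- The ideal machine started at $t_0+2$ halts within $2^{4K}$ steps.
- No ideal machine started at a time in $[1,t^*]$ ever halts in $q^-$.

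On this event, a run starts at $t_0+2$, and $U$ is on from then until the run reaches $q^+$. So $V^+$ turns on. By (I) and the last item, $V^-$ is off from $t_0+3$ to $t^*$. Rule (R) shows that $O$ turns on and stays on until $t^*$. ∎

***Proof of Theorem 1:***

Apply Lemma 3 with $\varepsilon=1/2$, $M=6$, $p=1/16$ and $b=1/m$. The coin parameters are admissible because $\Phi(-1/\sigma)<1/16$. Lemma 1(i) realizes the circuit with $O(N)$ agents. Take the largest $k$ for which at most $n/2$ agents are used. Consecutive values of $N$ have ratio $27$, so $K\ge n/C$. Append the agents of Lemma 1(ii), and give any unused agents zero rows and thresholds. The two parameters of $\zeta$ give networks satisfying (2). They differ in one threshold by $O(\beta)=O(n^22^{-K})$, which proves the first claim.

Now fix $\gamma\in(0,1)$ and choose $\varepsilon$ with $(1-\varepsilon)^2>\gamma$. Choose $M_0\ge6$ such that $(M-5)/(M+J+3)\ge1-\varepsilon$ for $M\ge M_0$. Given $n$, take the largest $k$ with $(M_0+J+2)N\le n$, and set
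$$
M=\lfloor n/N\rfloor-J-2,\qquad p=2^{-20M},\qquad b=1.
$$
Then $M$ ranges over a fixed finite set. For all sufficiently small $\sigma$, independently of $n$, the coin parameters are therefore admissible and one agent per gate suffices. Since $H\le N$, the circuit uses at most $(M+J+1)N+2\le n-N+2$ agents. As $N$ is of order $n$, this leaves room for Lemma 1(ii). Finally,
$$
K\ge(M-5)(1-\varepsilon)N\ge(1-\varepsilon)^2n,
$$
so the threshold difference is at most $2^{-\gamma n}$ for large $n$. ∎

***Proof of Theorem 2:***

We use the classical amplification of a bias by recursive majority, evaluated over time. All blocks have size $k^2$ and compute AND, OR or majority. Their forms $x+x'-3/2$, $x+x'-1/2$ and $x+x'+x''-3/2$ are nondecreasing.

Let $y_0=\zeta$ be a coin with parameter $(1\pm1.1^{-k})/2$, and put $q_j=4^{-kj}$. For $1\le j\le k$, the block $y_j$ is the majority of three *latches*. Each latch has its own signal $s$, the AND of $2kj$ private fair coins, and its own signal $s'$, the OR of $2kj$ others. Both are computed by chains of two-input blocks. The latch is the majority of itself and the two blocks $y_{j-1}\wedge s$ and $y_{j-1}\vee s'$. There are $O(k^3)$ blocks and coins, hence $O(k^5)$ gates. Put $t^*=8^{k^2}$.

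First consider the faultless Boolean circuit started from zero. Say that a latch *samples* at time $t$ if $y_{j-1}(t)=s(t)=1$ or $y_{j-1}(t)=s'(t)=0$. It then equals $y_{j-1}(t)$ at time $t+2$, and otherwise it keeps its value. After an initial delay of $O(k^2)$, the sequences $s$ and $1-s'$ are i.i.d. Bernoulli$(q_j)$. Given $\zeta$ and all coins below level $j$, the sampling indicators of level $j$ are therefore independent Bernoulli$(q_j)$ variables. It follows that these indicators, over all levels, and the values of $\zeta$ are mutually independent.

Trace $y_k(t^*)$ back through the most recent sampling times. This gives a ternary majority tree of depth $k$ whose leaves are values of $\zeta$. The time of a node at level $j$ is determined by the higher levels. Its three lags are thus independent shifted geometric variables with parameter $q_j$. (The indicators may be extended independently into the past, since on the event below the tree never reaches the initial delay.)

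A lag exceeds $k^2/q_j$ with probability $O(e^{-k^2})$. Two lags at a node are within $2k^2/q_{j-1}$ of each other with probability $O(k^24^{-k})$. There are fewer than $3^k$ internal nodes, so with probability $1-o(1)$ neither event occurs anywhere. The leaves below a node of level $j-1$ then lie within $2k^2/q_{j-1}$ steps before that node. Consequently all leaves have distinct times, and given the tree they are independent.

A majority of three independent bits changes the bias $z=2P\{1\}-1$ to $(3z-z^3)/2$. This multiplies $|z|$ by at least $1.3$ while $|z|\le1/2$. Since $1.3>1.1^2$, we have $|z|\ge1/2$ after $\lceil k/2\rceil$ levels, and the remaining levels drive $|z|$ to $1$. So $y_k(t^*)$ indicates the sign of the initial bias with probability $1-o(1)$.

Now take a $(1/m,\eta)$-execution with the same coins. Fix $\delta$ small enough for rule (R) to hold when each block has at most a fraction $\delta$ of faults. The probability that this condition fails by time $t^*$ is at most $O(k^3)16^{k^2}\eta^{\delta k^2}$, which is $o(1)$ for small $\eta$.

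By (R), a block other than a latch agrees with the faultless circuit one step after its inputs do. Once the two other inputs of a latch agree, the latch agrees from its next sampling onward. With probability $1-o(1)$, for all $j$, every latch of level $j$ samples during $[2j5^{k^2},(2j+1)5^{k^2}]$. By induction on $j$, all blocks agree with the faultless circuit at $t^*$.

Apply Lemma 1 with $O=y_k$ and with $k$ a sufficiently small constant multiple of $n^{1/5}$, padding with unused agents. The two thresholds of $\zeta$ differ by $O(1.1^{-k})$. ∎

***Proof of Theorem 3:***

Fix $i$, and put $e_t=\theta_t^{(i)}-\theta^{(i)}$ and $w_t=E\|e_t\|^2\le8$. Both $z=\varphi_t^T\theta^{(i)}$ and $\hat z=\varphi_t^T\theta_t^{(i)}$ lie in $[-2,2]$. The gradient in (3) equals
$$
\varphi_t\,\psi(\hat z)\big(S_{t+1,i}-\Phi(\hat z/\sigma)\big),
$$
where $\psi$ is positive and continuous. Its norm is at most $C\sqrt n$. The conditional mean of $S_{t+1,i}$ is $\Phi(z/\sigma)$, and $\Pi$ is nonexpansive. Hence, for some $\kappa_1>0$,
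$$
w_{t+1}\le w_t-2\kappa_1a_tE(\varphi_t^Te_t)^2+Cna_t^2. \tag{8}
$$

Given $S_0,\dots,S_{t-1}$, the entries of $S_t$ are independent, with variances bounded below. Write $e_{t-1}=(\mathbf x^T\ x_0)^T$. The conditional variance of $\varphi_t^Te_{t-1}$ is at least $\|\mathbf x\|^2/C$. Its conditional mean $\bar z$ satisfies $x_0^2\le2\bar z^2+2n\|\mathbf x\|^2$. Therefore $E(\varphi_t^Te_{t-1})^2\ge\kappa_2w_{t-1}/n$ for some $\kappa_2>0$.

We also have $\|e_t-e_{t-1}\|\le C\sqrt n\,a_{t-1}$, while $|\varphi_t^Te_t|$ and $|\varphi_t^Te_{t-1}|$ are at most $4$. Thus, for $t\ge1$,
$$
E(\varphi_t^Te_t)^2\ge\kappa_2w_t/n-Cna_{t-1}.
$$
With $a=1/(\kappa_1\kappa_2)$, inequality (8) becomes
$$
w_{t+1}\le\Big(1-\frac2{t+2}\Big)w_t+\frac{Cn^3}{(t+2)^2},
$$
and induction gives (4).

Let $\Delta=\max_{\mathbf s,\mathbf s'}|\log P_{\theta_T}(\mathbf s,\mathbf s')-\log P_\theta(\mathbf s,\mathbf s')|$, where $P_\theta$ is the transition matrix. Since $\log g(y|\cdot)$ is Lipschitz on $[-2,2]$,
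$$
E\Delta\le C\sqrt n\sum_iE\|\theta_T^{(i)}-\theta^{(i)}\|\le Cn^3/\sqrt T.
$$
By the Markov chain tree theorem [18], $\pi_\theta(\mathbf s)$ is proportional to the sum, over spanning trees directed toward $\mathbf s$, of the products of their $2^n-1$ transition probabilities. As in [5], [6], this yields $\pi_{\theta_T}\ge\exp(-2^{n+1}\Delta)\pi_\theta$. So the total variation distance is at most $2^{n+1}\Delta$, which proves the first bound in (5).

For the second bound, run two copies $S_t,S'_t$ of (1) from arbitrary states with the same disturbances. An interval of length $z$ has $N(0,\sigma^2)$-probability at most $f(z)$. Put $p_t=\max_iP\{S_{t,i}\ne S'_{t,i}\}$. Jensen's inequality and $|A_i|\mathbf 1\le1$ give
$$
p_{t+1}\le\max_iEf\big(|A_i(S_t-S_t')|\big)\le f(p_t).
$$
All $\ell$-step forecasts therefore lie in an interval of length at most $f^\ell(1)$. Their average under $\pi_\theta$ is $\mu(\theta)$, so $|\mu_\ell(\theta)-\mu(\theta)|\le f^\ell(1)/2$. Corresponding rows of $P_{\theta_T}$ and $P_\theta$ are within $\Delta$ in total variation. Hence $|\mu_\ell(\theta_T)-\mu_\ell(\theta)|\le\ell\Delta$. ∎

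***Proof of Theorem 4:***

Use the second bound in (5) with $\ell\to\infty$ and $\ell\ll\sqrt{T_n}/n^3$. This gives $R_n^+(T_n)\le R_n(T_n)\le m/2+o(1)$, which proves (a) and the upper bounds in (b) and (d). The first bound in (5) proves (c).

For the lower bounds, take $\theta^\pm$ from Theorem 1 or Theorem 2, and let $\tau$ be their threshold difference. Given the past, the two laws of $Y_t-\mathbf c$ are Gaussian with Kullback–Leibler divergence $\tau^2/(2\sigma^2)$. This holds for any chosen state and any known additive input. By the chain rule and data processing, the laws of the data have divergence at most $T_n\tau^2/(2\sigma^2)\to0$. By Pinsker's inequality, their total variation distance $\mathrm{TV}$ tends to $0$. For every estimator, the triangle inequality gives
$$
\max_\pm E_{\theta^\pm}|\hat\mu-\mu(\theta^\pm)|\ge\frac{|\mu(\theta^+)-\mu(\theta^-)|}2\,(1-\mathrm{TV})\to\frac m2 .
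$$
This also proves Remark 1. ∎
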